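# On the Nonconvergence of the Regular Simplex Algorithm with an Age Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torczon proved convergence of multidirectional search without a sufficient decrease condition, and proposed to extend the result to a class of methods that includes the regular simplex algorithm of Spendley, Hext, and Himsworth. That algorithm contracts its simplex when a vertex has belonged to more than $M$ successive simplices. We show that in every dimension $n\ge3$, and for every age limit $M$, the extension is false: there is a $C^\infty$ function with compact level sets, and a run on it with no stationary limit point. Such a run can avoid contraction altogether if and only if $M\ge n+2$. If $n\ge8$ and $M\ge\min\{2n-1,\,n+5\sqrt n\}$, the function can be strongly convex. On the other hand, if $n\ge3$ and $M\ge2n-1$, every run on a real analytic function with compact level sets has a stationary limit point. The customary limit $M=1.65n+0.05n^2$ satisfies all of these lower bounds on $M$.

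**Key words.** unconstrained optimization, direct search methods, simple decrease, regular simplex algorithm, counterexamples

**AMS subject classifications.** 90C56, 65K05

## 1. Introduction

We examine how far the convergence theorem for multidirectional search [12] extends to other direct search methods for the problem

$$\min_{x\in\mathbb R^n} f(x).$$

The theorem concerns a continuously differentiable $f$ with a compact initial level set. It concludes that a subsequence of the best vertices converges to a stationary point, although steps are accepted on *simple decrease*, that is, on any strict improvement.

In §2 of [12], Torczon names three older algorithms as having fixed search directions, and sets the goal of carrying the analysis over to methods of this kind. Two of them, due to Box and to Hooke and Jeeves, were treated in [13]. The third is the regular simplex algorithm of Spendley, Hext, and Himsworth [10]. When $n\ge3$ its vertices do not lie on a grid, so Torczon's proof does not apply. The algorithm has a safeguard of its own, however: it contracts whenever a vertex survives too long. One might expect this age limit to take the place of the grid.

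We show that no age limit does so. The algorithm is stated in §3, and counterexamples for all $n\ge3$ and all age limits are constructed in §§4–6. In §7 we obtain strongly convex examples for $n\ge8$ in which no vertex belongs to more than $n+5\sqrt n$ simplices. In §8 we prove convergence for real analytic functions when $n\ge3$ and the age limit is at least $2n-1$. In that range, the counterexamples cannot be improved from $C^\infty$ to analytic.

## 2. Simplex methods

The convergence results that we know for the regular simplex algorithm all strengthen its acceptance test. Yu [15] uses an error-controlling sequence, which is the device that Torczon wished to avoid. Tseng [14] imposes fortified descent on a family of methods that includes both this algorithm and multidirectional search. Cao, Hu, and Wang [3] obtain complexity bounds for a version with sufficient decrease. Our examples show that an age limit is no substitute for such conditions.

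The closest negative results are those of Audet and McKinnon. Audet [1] shows that generalized pattern search can fail when its mesh parameter is irrational. McKinnon [8] shows that the Nelder–Mead algorithm can fail on a strictly convex function because its simplices flatten. In our examples the simplices are always regular, and the contraction factor is arbitrary. Like these authors, we prescribe a run and then fit a function to it.

We also draw on work about chains of regular tetrahedra. Świerczkowski [11] proved that such a chain cannot close; see also Mason [7]. Lemma 4.1 is a form of their arithmetic argument. Elgersma and Wagon [4] obtain nearly closed chains by joining helices symmetrically. We need infinite bounded chains in which every vertex is discarded promptly and is never approached again in the limit.

## 3. Algorithm

Throughout, $n\ge3$, and we put

$$t=2/n,\qquad q=1+t.$$

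The *reflection* of a vertex $v_i$ of a regular simplex is $t\sum_{j\ne i}v_j-v_i$, its mirror image in the opposite facet. The *age* of a vertex is the number of successive simplices, including the current one, that have contained it since the start or the last contraction.

> **The regular simplex algorithm.** Choose a regular simplex $S_0$, a factor $\theta\in(0,1)$, and an age limit $M\in\{1,2,\dots,\infty\}$.
>
> At iteration $k$, label the vertices of $S_k$ so that $f(v_0^k)\le\dots\le f(v_n^k)$. The best vertex $v_0^k$ is changed only for a strictly better one.
>
> 1. If some vertex has age greater than $M$, *contract*: replace each $v_i^k$ by $v_0^k+\theta(v_i^k-v_0^k)$ and reset all ages to one.
> 2. Otherwise, let $r^k$ be the reflection of $v_n^k$. If $f(r^k)<f(v_{n-1}^k)$, replace $v_n^k$ by $r^k$. This is a *successful reflection*.
> 3. Otherwise, contract. If $M<\infty$, one may instead replace any one vertex other than $v_0^k$ by its reflection.

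The choice in step 3 covers the monotone version of the algorithm. It also covers the textbook version [9], which reflects the second worst vertex when the newest is the worst. Our results hold however this choice is made.

The textbook age limit is $1.65n+0.05n^2$, rounded to an integer. It is at least $2n-1$, since $n^2-7n+20>0$.

The best value never increases, so every $v_0^k$ lies in $L(v_0^0)=\{x:f(x)\le f(v_0^0)\}$.

## 4. Key lemmas

Identify $\mathbb R^n$ isometrically with the hyperplane $\{\lambda\in\mathbb R^{n+1}:\sum\lambda_i=1\}$. Let $T$ be the simplex with vertices $e_0,\dots,e_n$. The reflection $s_i$ in the facet $\lambda_i=0$ is given by

$$(s_i\lambda)_i=-\lambda_i,\qquad (s_i\lambda)_j=\lambda_j+t\lambda_i\quad(j\ne i).\tag{1}$$

For a word $u=i_1\cdots i_l$ in the letters $0,\dots,n$, write $[u]=s_{i_1}\cdots s_{i_l}$. The word is *reduced* if adjacent letters differ. A finite or infinite reduced word defines a *chain* of simplices $T_j=[i_1\cdots i_j]T$. Step $j$ of the chain reflects the vertex in position $i_j$.

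**Lemma 4.1.** *If a reduced word $u$ ends in $i$, then $[u]e_i$ is not a vertex of $T$. Consequently, each new vertex of a chain differs from all earlier vertices.*

*Proof.* Treat $t$ as an indeterminate. The vertex created at one step is retained at the next. By induction, the vertex created at step $j$ is therefore a polynomial in $t$ of degree $j$, with integer vector coefficients and leading coefficient $\sum_{h\ne i_1}e_h$.

A nonconstant monic integer polynomial cannot take an integer value at the rational noninteger $2/n$. This proves the first statement. The second follows by taking any earlier simplex as $T$. □

Call an infinite chain *isolated* if it is bounded, its word contains every letter infinitely often, and none of its vertices is a limit of its other vertices.

**Lemma 4.2.** *Suppose that $F\in C^\infty$ vanishes at the vertices of an isolated chain, and that no vertex belongs to more than $M$ simplices. For every $\epsilon>0$ there is a compactly supported $\phi\in C^\infty$ with $\|\phi\|_{C^2}\le\epsilon$ such that, on $f=F+\phi$, the algorithm started at $T$ follows the chain by successful reflections. Moreover, $f(v_0^k)\to0$.*

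*Proof.* Let $y_j$ be the vertex discarded at step $j$. These points are distinct and exhaust the vertices. Choose a smooth $\phi_j$ with $\phi_j(y_j)=1$, supported in a ball about $y_j$ of radius at most one that contains no other vertex. Choose $\delta_j$ strictly decreasing to zero with $\delta_j\|\phi_j\|_{C^{j+1}}\le2^{-j}\epsilon$. Then $\phi=\sum\delta_j\phi_j$ is smooth, and $f(y_j)=\delta_j$.

The simplex $T_{j-1}$ contains $y_j$ and, because the word is reduced, $y_{j+1}$. Its other vertices, and the vertex created at step $j$, have the form $y_l$ with $l\ge j+2$. Thus $y_j$ is the worst vertex and its reflection is successful. Step 1 is never invoked. □

A bounded chain with a periodic word returns arbitrarily near its start, so it is not isolated. The next lemma obtains isolation by alternating between two words.

**Lemma 4.3.** *Let $\alpha\ne\beta$ be reduced words of equal length, each containing every letter. Suppose that both begin with one letter and both end with another, and that $[\alpha]$ and $[\beta]$ have a common fixed point. Then some infinite concatenation of $\alpha$ and $\beta$ defines an isolated chain.*

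*Proof.* Take the fixed point as origin, so that $A=[\alpha]$ and $B=[\beta]$ are orthogonal maps. Replace $\alpha,\beta$ by $\alpha^d,\beta^d$ for a suitable $d$, so that the closed groups $\mathcal A$ and $\mathcal B$ generated by $A$ and by $B$ are connected. They are then tori, in which the positive powers of $A$ and of $B$ are dense.

Let $Y$ be the finite set of vertices of the chains of $\alpha$ and $\beta$, and set

$$V=\mathcal AY\cup\mathcal BY,\qquad D=\{[u]e_i:\ u\text{ a word},\ 0\le i\le n\}.$$

The set $V$ is a finite union of torus orbits, and $D$ is countable.

**Claim 1.** *For $x\in D$ and large $N$, we have $ABA^Nx\ne BAA^Nx$.*

Write $x=[u]e_i$. For large $N$, the word obtained from $\alpha^Nu$ by cancelling equal adjacent letters begins with $\alpha$. Delete the letters after its last $i$. This gives $A^Nx=[\gamma]e_i$, where $\gamma$ is reduced, begins with the first letter of $\alpha$, and ends in $i$.

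The words $\alpha\beta\gamma$ and $\beta\alpha\gamma$ are reduced, distinct, and of equal length. After their common prefix is cancelled, $[\beta\alpha\gamma]^{-1}[\alpha\beta\gamma]$ is represented by a reduced word ending in $i$. By Lemma 4.1 it moves $e_i$, which proves the claim.

**Claim 2.** *For each $x\in D$ there is an $m$ such that the closed set of tuples in $(\mathcal A\times\mathcal B)^m$ satisfying $(a_1b_1\cdots a_mb_m)^{-1}x\in V$ has empty interior.*

Suppose not. Then, for each $m$, some nonempty open set of tuples is mapped into a single torus orbit in $V$. The map is real analytic on a connected manifold, and the orbit is a compact analytic submanifold. Hence every tuple is mapped into that orbit.

It follows that $Kx\subset V$, where $K$ is the closure of the group generated by $\mathcal A$ and $\mathcal B$. This is a compact connected Lie group. The connected manifold $Kx$ is thus a finite union of torus orbits, and so equals one of them. In the induced metric it is a flat torus, possibly a point. A connected group of isometries of a flat torus acts by translations. Therefore $A$ and $B$ commute on $Kx$, contrary to Claim 1.

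**Conclusion.** Enumerate $D$ as $d_1,d_2,\dots$, and put $G_0=I$ and $\epsilon_0=1$. Suppose that a finite concatenation with product $G_j$ has been chosen, together with $\epsilon_j>0$.

Apply Claim 2 to $G_j^{-1}d_{j+1}$. It allows us to append positive powers $a_1,b_1,\dots,a_m,b_m$ of $A$ and $B$, all of whose partial products are within $\epsilon_j$ of $I$, so that the new product $G_{j+1}$ satisfies $d_{j+1}\notin G_{j+1}V$. Choose $0<\epsilon_{j+1}\le\epsilon_j/2$ so that $d_{j+1}\notin GV$ whenever $\|G-G_{j+1}\|\le2\epsilon_{j+1}$.

The $G_j$ converge to a map $G_\infty$ with $D\cap G_\infty V=\emptyset$. Each vertex added between $G_j$ and $G_{j+1}$ lies in $GV$ for some $G$ within $\epsilon_j$ of $G_j$. Hence the chain is bounded, and all limit points of its sequence of vertices lie in $G_\infty V$. The vertices themselves lie in $D$. □

## 5. The smooth case

Our main result is the following.

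**Theorem 5.1.** *Let $n\ge3$, $\theta\in(0,1)$, and $M\in\{1,2,\dots,\infty\}$. There are a function $f\in C^\infty(\mathbb R^n)$ with compact level sets and a regular simplex $S_0$ such that no limit point of $\{v_0^k\}$ is stationary.*

*If $M\ge n+2$, they can be chosen so that every iteration is a successful reflection. If $M\le n+1$, every run with $L(v_0^0)$ bounded contains infinitely many contractions.*

The two ranges of $M$ need different constructions. We give them here and assemble the proof in §6.

### 5.1. Bounded chains with short lifetimes

Fix $p$ with $2\le p\le n-1$, and let $E=\{0,p+1,\dots,n\}$. Define

$$w_j=q^{p-j}\quad(1\le j\le p),\qquad Z=\Big\{\lambda:\ \sum_{i=0}^n\lambda_i=1,\ \ \lambda_i=0\ (i\in E),\ \ \sum_{j=1}^pw_j\lambda_j=0\Big\}.$$

The $w_j$ are not all equal, so $Z$ is an affine space of dimension $p-2$. Let $\mathcal O$ be the group of isometries that fix $Z$ pointwise. Put $U=s_1\cdots s_p$ and $e_j'=Ue_j$.

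**Proposition 5.2.** *There is an isolated chain in which no vertex belongs to more than $n+p$ simplices, and every vertex lies in the $\mathcal O$-orbit of a point of*

$$X=\{e_0,\ e_1,\dots,e_p,\ e_1',\dots,e_p'\}.$$

*Proof.* By (1), for $i\in E$,

$$(U^{-1}\lambda)_i=\lambda_i+t\sum_{j=1}^pw_j\lambda_j.$$

Thus $Z$ is the common fixed set of the reflections $s_i$ and $Us_iU^{-1}$ with $i\in E$.

Let the word $\eta$ list the letters of $E$ once each, and let $\eta'$ be $\eta$ with its first two letters interchanged. Set

$$\alpha=\eta\,(1\cdots p)\,\eta\,(p\cdots1),\qquad \beta=\eta\,(1\cdots p)\,\eta'\,(p\cdots1).$$

Then $[\alpha]=[\eta]\,U[\eta]U^{-1}$ belongs to $\mathcal O$, and similarly so does $[\beta]$. Lemma 4.3 gives an isolated chain.

Every letter occurs in the first $n+1$ places of its word. Successive occurrences of a letter of $E$ are at most $n+2$ places apart. For $1\le j\le p$, successive occurrences of $j$ are alternately $n+p+2-2j$ and $n-p+2j$ places apart. All these numbers are at most $n+p$, which bounds the lifetimes.

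Finally, the product of any prefix of the word has the form $Gs_1\cdots s_j$ with $G\in\mathcal O$ and $0\le j\le p$. The vertices of $s_1\cdots s_jT$ are among the $e_i$ and $e_1',\dots,e_j'$. The $e_i$ with $i\in E$ lie in one orbit, because permutations of their coordinates fix $Z$. □

We shall need the distances $\rho(x)=\operatorname{dist}(x,Z)$ for $x\in X$. Let $\bar w$ be the mean of the $w_j$, and let $\nu^2=\sum(w_j-\bar w)^2$. Then

$$\nu\rho(e_j)=\nu\rho(e'_{p+1-j})=w_j,\qquad \nu\rho(e_0)=R:=\sqrt{\bar w^2+(1+1/p)\nu^2}.\tag{2}$$

Indeed, $Z$ is a hyperplane in the affine hull of $e_1,\dots,e_p$, and its defining function has slope $\nu$ there. The point $e_0$ projects onto the centroid of that face, from a distance $\sqrt{1+1/p}$. The formula for $e_j'$ holds because $U^{-1}Z$ is obtained from $Z$ by reversing the coordinates $1,\dots,p$.

### 5.2. Short age limits

If the oldest vertex is always the one reflected, the vertices form a *helix*:

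$$x_{j+n+1}=t(x_{j+1}+\dots+x_{j+n})-x_j.\tag{3}$$

Every real solution of this recurrence is the sequence of values of an affine function along the helix, since it is determined by $n+1$ consecutive terms. One solution is $j\mapsto j$. Hence a helix is unbounded.

**Proposition 5.3.** *If $M\le n+1$ and $L(v_0^0)$ is bounded, the algorithm contracts infinitely often.*

*Proof.* Suppose that the contractions cease. From then on, any $n+1$ consecutive steps must reflect all $n+1$ positions, or some vertex would reach age $n+2$. The positions are therefore reflected cyclically, and the vertices form a helix. But the simplices have a fixed size and all meet $L(v_0^0)$. □

For $M=n+1$ we shall make the contractions come too early. The run will consist of long helices, each ending with one vertex discarded out of turn.

**Proposition 5.4.** *The first assertion of Theorem 5.1 holds for $M=n+1$.*

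*Proof.* **A sequence with one tie.** Every characteristic root of (3) has modulus one, because an affine function grows at most linearly along a two-sided helix. The characteristic polynomial is monic and has the noninteger rational coefficient $-t$. So some root $z=e^{\mathrm i\omega}$ is not an algebraic integer, and in particular is not a root of unity. The sequence

$$a_j=-j+\operatorname{Re}\frac{z^j}{z-1}$$

solves (3), and $a_j-a_{j+1}=1-\cos j\omega$. It is strictly decreasing except that $a_0=a_1$.

We use a standard consequence of Baker's theorem [2, Chap. 3]. For an algebraic $z$ on the unit circle that is not a root of unity, there are $c,C>0$ such that $|z^m-1|\ge cm^{-C}$ for all $m\ge1$.

Given a large integer $N$, Dirichlet's principle supplies $m\le N$ such that $z^m$ is a rotation through an angle of size at most $2\pi/N$. By Baker's bound the size is at least $cN^{-C}$. Stepping by $m$, we see that every interval of length $C'N^{C+1}$ contains an integer $G$ with $|z^G-1|\le2\pi/N$, for a suitable constant $C'$.

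Put $\Delta_i=\theta^i$. The interval $[i^{-2}\theta^{-i},2i^{-2}\theta^{-i}]$ is exponentially long. Hence there are $\tau\in(\theta,1)$ and integers $G_i$ such that, for all large $i$,

$$L_i:=G_i\Delta_i\in[i^{-2},2i^{-2}],\qquad \epsilon_i:=\frac{|z^{G_i}-1|}{|z-1|}\le\tau^i.\tag{4}$$

We use the indices $i\ge i_0$, with $i_0$ large. Implied constants below do not depend on $i_0$.

**The run.** Leg $i$ starts from a regular simplex $(x_1^i,\dots,x_{n+1}^i)$ with edge length $\Delta_i$. It follows (3) until it reaches $(x^i_G,\dots,x^i_{G+n})$, where $G=G_i$. It then reflects $x^i_{G+1}$, obtaining a point $\tilde x^i$. Contracting the ordered simplex

$$(x_G^i,\ x_{G+2}^i,\dots,x^i_{G+n},\ \tilde x^i)\tag{5}$$

toward $\tilde x^i$ gives the first simplex of leg $i+1$. Since $\sum L_i<\infty$, we may suppose that all vertices lie in the unit ball.

**Affine functions.** Put $c_{i_0}=0$. Suppose that the affine function $\ell_i$ satisfies $\ell_i(x_j^i)=c_i+\Delta_ia_j$; for $i=i_0$ this is its definition. Define $\ell_{i+1}$ by

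$$\ell_{i+1}(x_j^i)=b_i+\Delta_ia_{j-G_i},\qquad b_i=c_i-\Delta_i(G_i+\epsilon_i).$$

Because $a_0=a_1$, its values on (5) are $b_i+\Delta_ia_j$ for $j=1,\dots,n+1$. Thus $\ell_{i+1}$ has the required form on leg $i+1$, with

$$c_{i+1}=b_i+(1-\theta)\Delta_ia_{n+1}=c_i-L_i+O(\tau^i).$$

The gradients of the $\ell_i$ all have the same nonzero norm, which does not depend on $i_0$. Since $|a_{j-G_i}-a_j-G_i|\le\epsilon_i$, the difference $d_i=\ell_{i+1}-\ell_i$ satisfies

$$-2\epsilon_i\Delta_i\le d_i(x_j^i)\le0.\tag{6}$$

Hence $d_i$ and its gradient are $O(\tau^i)$ on bounded sets.

**The objective.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Define

$$\chi_i=\chi\Big(\frac{c_i-\ell_i}{L_i}\Big),\qquad F=\ell_{i_0}+\sum_{i\ge i_0}\chi_id_i.$$

By (4), the derivatives of order $m$ of the $i$th term are $O(\tau^ii^{2m})$ on bounded sets. So $F$ is smooth, and for large $i_0$ its gradient has no zero in the closed unit ball.

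Consider a vertex of leg $i$. There we have $c_{i+1}-O(\tau^i)\le\ell_i\le c_i+O(\tau^i)$. This determines the other cutoffs at that vertex.

- For $h<i$, we have $c_h-\ell_h\ge L_h-O(\tau^h)$, so $\chi_h=1$.
- For $h=i+1$, we have $c_h-\ell_h\le O(\tau^i)$, so $\chi_h=0$.
- For $h>i+1$, we have $c_h-\ell_h\le-L_{i+1}+O(\tau^i)$, so $\chi_h=0$.

Thus $F=\ell_i+\chi_id_i$ on leg $i$. The numbers $\kappa_j=\chi_i(x_j^i)$ are nondecreasing in $j$, and $\chi_i=1$ at $x^i_{G_i},\dots,x^i_{G_i+n}$ and $\tilde x^i$. Now

$$F(x_j^i)-F(x_{j+1}^i)=\Delta_i\big[(1-\kappa_j)(1-\cos j\omega)+\kappa_j\big(1-\cos((j-G_i)\omega)\big)\big]+(\kappa_j-\kappa_{j+1})\,d_i(x_{j+1}^i).$$

By (6), this is positive except at $j=G_i$, where it is zero. Also, $\tilde x^i$ has strictly the least value on leg $i$.

It remains to break the ties. Earlier legs have values at least $F(x^i_{n+1})$, which exceeds the tied value. Later legs have values at most $F(x_1^{i+1})$, which is below it. So $x^i_{G_i+1}$ has a neighborhood containing no other vertex. Add a positive bump at each such point, as in Lemma 4.2. Take the bumps small enough to preserve smoothness, the strict inequalities, and the nonvanishing of the gradient. Finally, alter the function outside the ball of radius two to make its level sets compact.

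On leg $i$ the algorithm now discards $x_1^i,\dots,x^i_{G_i-1}$ and then $x^i_{G_i+1}$, each by a successful reflection. Only then does a vertex, namely $x^i_{G_i}$, reach age $n+2$. The algorithm contracts toward the best vertex $\tilde x^i$ and begins the next leg. All its iterates lie in the closed unit ball, which contains no stationary point. □

## 6. Proof of nonconvergence

*Proof of Theorem 5.1.* The last assertion is Proposition 5.3. For the others we distinguish three cases.

*Case 1: $M\le n$.* After $M$ reflections, some vertex is still unreplaced and has age $M+1$. So at most $n$ reflections precede each contraction. The total distance travelled is then bounded in terms of $n$, $\theta$, and the initial edge length. Take $f(x)=\|x\|^2$ and start far enough from the origin.

*Case 2: $M=n+1$.* This is Proposition 5.4.

*Case 3: $M\ge n+2$.* Apply Proposition 5.2 with $p=2$. Then $Z$ is a single point $o$. By (2), the distances of the vertices from $o$ take finitely many positive values. List these without repetition as $\rho_1,\dots,\rho_m$, and set

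$$F(x)=\prod_{i=1}^m\big(\|x-o\|^2-\rho_i^2\big).$$

This polynomial has compact level sets and vanishes at all the vertices. Its gradient is bounded away from zero on $F^{-1}(0)$. Apply Lemma 4.2 with $\epsilon$ small. Every limit point of the run lies in $F^{-1}(0)$, where $\nabla f\ne0$. □

## 7. The convex case

For larger $p$, the orbits in Proposition 5.2 can be placed on one convex surface.

**Theorem 7.1.** *Let $n\ge8$ and $M\ge\min\{2n-1,\ n+5\sqrt n\}$. There are a strongly convex $f\in C^\infty(\mathbb R^n)$ and a regular simplex $S_0$ such that every iteration is a successful reflection and $\lim_k f(v_0^k)>\min f$.*

Take $p=n-1$ if $8\le n\le20$, and $p=\lceil\sqrt{20(n+1)}\,\rceil-1$ if $n\ge21$. In both cases

$$7\le p\le\min\{n-1,\,5\sqrt n\},\qquad 1<q\le\tfrac54.$$

**Proposition 7.2.** *For each $x\in X$ there is an $\mathcal O$-invariant function $P_x=c\rho+\langle\xi,\cdot\rangle$, with $c\ge0$, whose maximum over $X$ is attained only at $x$.*

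*Proof.* Let $\sigma_0,\dots,\sigma_p$ satisfy $\sigma_0=\sigma_p=\sum\sigma_j=0$. Put $\xi_j=\sigma_j-q\sigma_{j-1}$ for $1\le j\le p$, and $\xi_i=0$ for $i\in E$. Then $\sum\xi_j=\sum w_j\xi_j=0$. So $\xi$ is parallel to $Z$, and $\langle\xi,\cdot\rangle$ is $\mathcal O$-invariant. Its values are

$$\langle\xi,e_0\rangle=0,\qquad\langle\xi,e_j\rangle=\sigma_j-q\sigma_{j-1},\qquad\langle\xi,e_j'\rangle=\sigma_{j-1}-q\sigma_j.\tag{7}$$

The last formula follows by induction on $j$: when $e_j$ is reflected, the values at the retained vertices sum to $-\sigma_{j-1}-\sigma_j$.

Reversing $\sigma$ interchanges the values at $e_j$ and $e'_{p+1-j}$. It therefore suffices to treat $e_0,\dots,e_p$. Entries of $\sigma$ not specified below are zero.

*Case 1: $x=e_j$ with $1\le j\le p$.* Take $c=0$ and use (7) with the following choices.

| Point | Entries of $\sigma$ | Value there | Bound elsewhere on $X$ |
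|---|---|---|---|
| $e_1$ | $(\sigma_1,\dots,\sigma_4)=(5,1,-3,-3)$ | $5$ | $1+3q$ |
| $e_j$, $1<j<p$ | $(\sigma_{j-1},\sigma_j)=(-1,1)$ | $1+q$ | $q$ |
| $e_p$ | $(\sigma_{p-4},\dots,\sigma_{p-1})=(3,3,-1,-5)$ | $5q$ | $5q-1$ |

*Case 2: $x=e_0$.* Take $c=\nu$ and a sequence with $\sigma_j=\sigma_{p-j}$. By (2), we need

$$R>w_j+\xi_j\qquad(1\le j\le p).\tag{8}$$

For $n\ge14$ we take $\sigma=0$ and show that $R>w_1$.

Suppose first that $n\ge21$. Put $h=\log q$ and $s=(p-1)h$. Then $h\ge2/(n+1)$, $0<s<2$, and $w_1=e^s$. Since $w_jw_{p+1-j}=w_1$, the arithmetic–geometric mean inequality gives $\bar w^2\ge w_1$.

We also have $(w_i-w_j)^2\ge w_iw_jh^2(i-j)^2$. Pairing $(i,j)$ with $(p+1-i,p+1-j)$ and applying the mean inequality again gives

$$\frac{\nu^2}p=\frac1{2p^2}\sum_{i,j}(w_i-w_j)^2\ge w_1h^2\,\frac{p^2-1}{12}.$$

Therefore

$$R^2\ge w_1\Big(1+\frac{s\,h\,(p+1)^2}{12}\Big)\ge w_1\Big(1+\frac{10s}3\Big)>w_1e^s=w_1^2.$$

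The strict inequality follows from convexity of the exponential and $e^2<23/3$.

For $n\le20$ we have $p=n-1$. Put $Q=q^{n-1}$. Summing the geometric series in (2) gives

$$R^2=\frac{n^2(Q-1)(2n+1-Q)}{4(n^2-1)},\qquad w_1=\frac{nQ}{n+2}.\tag{9}$$

If $14\le n\le20$, then $2<Q\le1.1^{19}<6.12$. Hence

$$\frac{4R^2}{w_1^2}>\Big(1+\frac4n\Big)(2n-5.12)\,\frac{5.12}{6.12^2}>4.$$

If $8\le n\le13$, take

$$\sigma_1=\sigma_{p-1}=-0.4,\qquad\sigma_2=\sigma_{p-2}=-0.14,\qquad\sigma_3=\sigma_{p-3}=0.54.$$

Then $\xi_1=-0.4$, $\xi_2\le0.36$, and $\xi_j\le0.72$ for $j\ge3$. So the right side of (8) is at most $W=\max\{w_1-0.4,\ w_2+0.36,\ w_3+0.72\}$. Direct evaluation, using (9), gives the bounds below.

| $n$ | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|
| $R>$ | 3.42 | 3.75 | 4.07 | 4.38 | 4.67 | 4.96 |
| $W<$ | 3.415 | 3.70 | 3.95 | 4.17 | 4.37 | 4.55 |

This proves (8) in every case. □

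*Proof of Theorem 7.1.* Fix $o\in Z$. In each $P_x$, replace $\rho$ by $\sqrt{\rho^2+\delta^2}$, add $\delta\|\cdot-o\|^2$, and subtract the value at $x$. For small $\delta>0$ this gives smooth, strongly convex, $\mathcal O$-invariant functions $\tilde P_x$ that vanish at $x$ and are negative on $X\setminus\{x\}$.

As $K\to\infty$, the matrix $\big(\exp(K\tilde P_x(y))\big)_{x,y\in X}$ tends to the identity. For large $K$ there are therefore positive numbers $\mu_x$ such that

$$F=\sum_{x\in X}\mu_x\exp(K\tilde P_x)-1$$

vanishes on $X$. By invariance, $F$ vanishes at every vertex of the chain in Proposition 5.2.

Each $\tilde P_x$ is strongly convex and bounded below, so $F$ is strongly convex. It has more than one zero, so $\min F<0$. Apply Lemma 4.2 with $\epsilon$ small enough that $f$ is strongly convex and $\min f<0$. Then $f(v_0^k)\to0>\min f$. □

## 8. The analytic case

The preceding examples rely on bump functions. For the customary age limit, no analytic example exists.

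**Theorem 8.1.** *Let $n\ge3$ and $2n-1\le M\le\infty$. If $f$ is real analytic on $\mathbb R^n$ and $L(v_0^0)$ is compact, then a subsequence of $\{v_0^k\}$ converges to a stationary point.*

In place of the grid we use two classical facts.

- **Birkhoff's recurrence theorem** [5, Chap. 1]. A continuous map of a nonempty compact metric space into itself has a recurrent point.
- **Cartan's division theorem with bounds** [6, Chap. II]. Every ideal of holomorphic germs at $0\in\mathbb C^d$ is finitely generated. Given generators $\psi_1,\dots,\psi_m$ and a neighborhood $\Omega$ of $0$, there are a smaller neighborhood $\Omega'$ and a constant $C$ with the following property. Every bounded holomorphic $\psi$ on $\Omega$ whose germ lies in the ideal can be written on $\Omega'$ as $\sum c_l\psi_l$, with $c_l$ holomorphic and $|c_l|\le C\sup_\Omega|\psi|$.

**Proposition 8.2.** *Let $\Phi$ be real analytic on the isometry group of $\mathbb R^n$. Let $\{g_k\}$ be a bounded sequence of isometries whose increments $g_k^{-1}g_{k+1}$ lie in a finite set. If $\Phi(g_k)$ is nonincreasing, then for every $N$ there is a $k$ with $\Phi(g_{k+N})=\Phi(g_k)$.*

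*Proof.* The closure of the set of shifts of $\{g_k\}$ is compact in the product topology. It therefore contains a sequence $\{h_l\}$ that is recurrent under the shift. Put $u_l=h_0^{-1}h_l$. Then $u_l\to I$ along a subsequence.

The increments lie in a finite set. So for every $l_*$ there are indices $k$ with $g_k$ arbitrarily near $h_0$ and

$$g_{k+l}=g_ku_l\qquad(0\le l\le l_*).\tag{10}$$

Work in an analytic chart at $h_0$, and put $\psi_l(g)=\Phi(g)-\Phi(gu_l)$. The ideal generated by the germs of all the $\psi_l$ is generated by $\psi_1,\dots,\psi_m$ for some $m\ge N$.

The function $(g,u)\mapsto\Phi(g)-\Phi(gu)$ is analytic near $(h_0,I)$ and vanishes when $u=I$. Along the subsequence, the $\psi_l$ therefore extend to a fixed complex neighborhood of $h_0$ and tend to zero uniformly there. Cartan's theorem gives an $l_*\ge m$ such that

$$|\psi_{l_*}|\le\frac1{2m}\sum_{l=1}^m|\psi_l|\quad\text{near }h_0.$$

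Choose $k$ as in (10), with $g_k$ in this neighborhood. By monotonicity,

$$0\le\psi_1(g_k)\le\dots\le\psi_m(g_k)\le\psi_{l_*}(g_k)\le\tfrac12\psi_m(g_k).$$

Hence $\psi_N(g_k)=0$. □

*Proof of Theorem 8.1.* We first show that there are infinitely many contractions. If there are not, the simplices are eventually congruent to a fixed simplex with vertices $y_0,\dots,y_n$. Write $v_i^k=g_ky_i$. The isometries $g_k$ are bounded. Each increment is a facet reflection composed with a permutation of the vertices, so the increments lie in a finite set.

If $M=\infty$, then $\Phi(g)=\sum f(gy_i)$ strictly decreases at every step. If $M<\infty$, then $\Phi(g)=f(gy_0)$ is nonincreasing. It strictly decreases within any $M$ steps, since otherwise the best vertex would exceed the age limit. Both cases contradict Proposition 8.2. Thus the edge length $\Delta_k$ of $S_k$ tends to zero.

Now suppose that no limit point of $\{v_0^k\}$ is stationary. Then $\|\nabla f(v_0^k)\|$ is eventually bounded away from zero. For large $k$ and some constants $c,C>0$, the spread $D_k=f(v_n^k)-f(v_0^k)$ satisfies

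$$c\Delta_k\le D_k\le C\Delta_k.\tag{11}$$

Let $m_k$ be the mean of $f(v_0^k),\dots,f(v_{n-1}^k)$. Taylor's theorem gives

$$m_k-f(r^k)=f(v_n^k)-m_k+O(\Delta_k^2)\ge D_k/n-O(\Delta_k^2).\tag{12}$$

So for large $k$ the test in step 2 always succeeds, and every contraction is caused by age.

A successful reflection lowers the sum of the vertex values by at least a fixed multiple of $\Delta_k$. So does a contraction, which lowers it by at least $(1-\theta)D_k-O(\Delta_k^2)$. It follows that $\sum\Delta_k<\infty$.

Consider the bounded sequence

$$K_k=\Delta_k^{-1}\sum_{i<j}|f(v_i^k)-f(v_j^k)|.$$

A contraction changes it by $O(\Delta_k)$. A reflection removes terms with sum $n(f(v_n^k)-m_k)$. It introduces terms with sum at least $n(m_k-f(r^k))+2(f(r^k)-f(v_0^k))_+$. By (12),

$$K_{k+1}\ge K_k+2\Delta_k^{-1}\big(f(r^k)-f(v_0^k)\big)_+-O(\Delta_k).$$

Summing over $k$, we find that along the reflection steps

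$$\Delta_k^{-1}\big(f(r^k)-f(v_0^k)\big)_+\to0.\tag{13}$$

There are infinitely many contractions caused by age, and $M\ge2n-1$. Hence, for infinitely many $k$, the simplices $S_k,\dots,S_{k+2n-1}$ are linked by successful reflections and share a vertex. Normalize their values as $(f-f(v_0^k))/\Delta_k$ and pass to a convergent subsequence.

By (12) and (13), the sorted values on $S_{k+j}$ converge to $a_j,\dots,a_{j+n}$, where $a_0,\dots,a_{3n-1}$ is a nonincreasing solution of (3). The limiting value at the shared vertex is at least $a_n$ and at most $a_{2n-1}$. Therefore

$$a_n=\dots=a_{2n-1}=0.$$

By (11), $b=a_{n-1}$ is positive. The recurrence now gives $a_{2n}=-b$ and $a_{2n+1}=-tb$. Since $t<1$, this contradicts monotonicity. □

## 9. Conclusions

For $n\ge3$ and $M\ge n+2$, the runs of Theorem 5.1 have nearly every property used in the analysis of multidirectional search. Their edges are uniformly linearly independent, their edge lengths are bounded above and below, and each step gives a strict decrease. The best value improves at least once in every $n+2$ iterations. What they lack is a grid. The proposed extension of [12] to the regular simplex algorithm thus fails in its conclusion as well as in its proof.

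An age limit of $n+1$ or less forces the simplex to shrink, but it can then shrink too soon. Any larger limit permits an endless run at constant size. Strong convexity raises this threshold by at most $5\sqrt n$ when $n\ge8$. For the customary age limit and $n\ge3$, a stationary limit point is guaranteed for real analytic functions with compact level sets, but not for $C^\infty$ ones.

We have not determined the exact threshold for strongly convex functions, or whether convex examples with the customary age limit exist for $3\le n\le7$. The analytic case with $n+1\le M\le2n-2$ also remains open.
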